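# Hypervolume Subset Selection in Two Dimensions: An Order-Free Formulation and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ nondominated points in the plane, the hypervolume subset selection problem asks for $k$ of them that dominate the largest area above a reference point. Kuhn et al. and Bringmann et al. showed independently that $\mathcal{O}(n(k+\log n))$ arithmetic operations and comparisons suffice. This article gives a short, self-contained proof of that theorem. The usual area formula for a sorted selection turns out never to overestimate the hypervolume when the points are listed in any order, even with repetitions. The dynamic program therefore needs no ordering constraint, and each of its stages reduces to one loop with one stack and one deletion rule. A short direct proof is also given for the integrality of the linear programming relaxation of Kuhn et al.

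## 1 Introduction

The hypervolume indicator rates a set of points in objective space by the size of the region that they dominate. The hypervolume subset selection problem (HSSP) asks for the best $k$ out of $n$ nondominated points under this rating. It occurs when a multiobjective optimizer has to reduce its population or archive to a fixed size; see the survey [10].

For two objectives, Bader [3] solved the HSSP by dynamic programming in $\mathcal{O}(n^2k)$ time. Two independent works lowered this to $\mathcal{O}(n(k+\log n))$. Kuhn, Fonseca, Paquete, Ruzika and Figueira [11, Theorem 16] (see also [12]) decompose the dominated region into rectangles and build a $k$-link shortest path instance. They prove that its costs have the Monge property and then call the matrix-searching algorithm of Aggarwal et al. [1]. Bringmann, Friedrich and Klitzke [6] evaluate each stage of the dynamic program on an upper envelope of lines. Theirs is the simplest earlier proof known to us, and the closest to ours. Recently, Chi and Lian [7] solved the Monge $k$-link problem in $\mathcal{O}(n\log n)$ time. Through the reduction in [11] this gives a better bound for the HSSP, by a longer argument that itself uses matrix searching.

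These approaches list the selected points in sorted order, so that point $j$ may only follow a point $i<j$. The admissible predecessors then change with $j$. An envelope sweep handles this with two alternating mechanisms: it updates the envelope at one end, and it advances an evaluation position from the other. Its proof must show that both stay correct as they interact. A detailed account of such a sweep, for a related indicator, is given by Emmerich [8, Section 4.4].

In this article, we show by one telescoping inequality that the condition $i<j$ can be dropped. All points then have the same admissible predecessors, and a single deletion rule on a single stack finds the best ones. The proof needs no decomposition, Monge property or matrix searching. Compared with the envelope sweep, it needs no evaluation pointer, no alternation of updates and evaluations, and no description of an envelope. Apart from sorting, no outside result is used.

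The dynamic program goes back to [3], and the use of its linearity to [6]. The stack test is the convex hull step of Graham [9] and Andrew [2]. Computing a hull first and then sweeping over sorted slopes is the idea of Lucet's linear-time Legendre transform [13]. Our contribution is the order-free formulation, which we have not seen stated for the HSSP, and the resulting proof, in which one rule does both jobs. We claim no new time bound.

Section 2 fixes the notation. Section 3 presents the order-free formulation, and Section 4 derives the time bound from it. Section 5, which is independent of the time bound, reproves the integrality result of [11]. Section 6 concludes.

## 2 Terminology and Basic Assumptions

Let $N=\{z^1,\dots,z^n\}\subseteq\mathbb{R}^2$ be a *set of nondominated points*: no point of $N$ is at least as large as another in both coordinates. Let $z^{ref}$ be a *reference point*, strictly smaller than every point of $N$ in both coordinates.

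We translate $z^{ref}$ to the origin and sort $N$ in $\mathcal{O}(n\log n)$ time. Writing $z^i=(x_i,y_i)$ and $x_0:=0$, we then have

$$0=x_0<x_1<\dots<x_n,\qquad y_1>\dots>y_n>0 .$$

As in [11], arithmetic operations and comparisons take constant time.

**Definition 1 (Hypervolume Indicator):**
The *dominated region* of $M\subseteq N$ is $D(M):=\bigcup_{z^i\in M}[0,x_i]\times[0,y_i]$. Its area $S(M)$ is the *hypervolume indicator* of $M$.

**Definition 2 (HSSP):**
Given $k\in\{1,\dots,n\}$, the *HSSP* asks for a set $M\subseteq N$ with $|M|=k$ that maximizes $S(M)$.

## 3 An Order-Free Formulation

Let $s=(s_1,\dots,s_\ell)$ be any sequence of indices from $\{1,\dots,n\}$, possibly unsorted and with repetitions. Put $s_0:=0$ and $N_s:=\{z^{s_1},\dots,z^{s_\ell}\}$. The *signed area* of $s$ is

$$A(s):=\sum_{m=1}^{\ell}(x_{s_m}-x_{s_{m-1}})\,y_{s_m}.$$

A step to the right adds at most the dominated area that it passes over, and a step to the left subtracts at least that area. This gives the following bound.

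**Theorem 3 (Signed Area):** *Every sequence $s$ satisfies $A(s)\leqslant S(N_s)$, with equality if $s$ is increasing.*

**Proof:**
Let $H(t)$ be the area of the part of $D(N_s)$ with first coordinate at most $t$, and let $z^j\in N_s$. The region $D(N_s)$ has height at least $y_j$ over $[0,x_j]$, and height at most $y_j$ to the right of $x_j$. Hence, whether $0\leqslant t\leqslant x_j$ or $t>x_j$,

$$(x_j-t)\,y_j\leqslant H(x_j)-H(t).$$

Taking $j=s_m$ and $t=x_{s_{m-1}}$ and summing over $m$ gives $A(s)\leqslant H(x_{s_\ell})\leqslant S(N_s)$. If $s$ is increasing, the terms of $A(s)$ are the areas of the vertical strips that make up $D(N_s)$. □

**Corollary 4:** *If $s$ maximizes $A$ over $\{1,\dots,n\}^k$, then every $k$-element set $M$ with $N_s\subseteq M\subseteq N$ solves the HSSP.*

**Proof:**
Every $k$-element subset of $N$ equals $N_{s'}$ for an increasing sequence $s'$ of length $k$, and $S(M)\geqslant S(N_s)\geqslant A(s)\geqslant A(s')=S(N_{s'})$. □

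## 4 A Dynamic Program with One Deletion Rule

Let $V_\ell(j)$ be the largest signed area of a sequence of length $\ell$ that ends in $j$. Splitting off the last term of $A$ gives

$$V_1(j)=x_jy_j,\qquad V_\ell(j)=x_jy_j+\max_{1\leqslant i\leqslant n}\{V_{\ell-1}(i)-x_iy_j\}\quad(\ell\geqslant2). \tag{1}$$

The range of $i$ does not depend on $j$.

Fix $\ell\geqslant 2$ and write $v_i:=V_{\ell-1}(i)$. We call the indices $i$ *candidates*. For each $j$, the *query* $q_j$ asks for a candidate with the largest *score* $v_i-x_iy_j$. For candidates $a<b$ and a query $q_j$, define

$$r(a,b):=\frac{v_b-v_a}{x_b-x_a},\qquad r(b,q_j):=y_j .$$

Subtracting the two scores shows that, for candidates $a<b$,

$$b\text{ scores strictly more than }a\text{ for }q_j\iff y_j<r(a,b). \tag{2}$$

Algorithm 1 passes first the candidates and then the queries through the same test.

**Algorithm 1** One stage of the dynamic program

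**Input:** real numbers $v_1,\dots,v_n$
**Output:** a candidate of largest score for each query

```
start with an empty stack
for c = 1, ..., n, q_n, ..., q_1 do
    while the stack ends with two entries a, b (b on top) and r(a,b) ≤ r(b,c) do
        pop b
    if c is a candidate then push c
    else answer c with the top of the stack
```

**Theorem 5:** *Algorithm 1 answers all queries correctly in $\mathcal{O}(n)$ time.*

**Proof:**
Each candidate is pushed once and popped at most once, which gives the running time. The stack is increasing from bottom to top, and it is never empty after the first push.

*A pop loses nothing.* Suppose that $b$ is popped while $q_j$ is still unanswered. If $y_j\geqslant r(a,b)$, then $a$ scores at least as much as $b$ for $q_j$, by (2). Otherwise $y_j<r(a,b)\leqslant r(b,c)$. In this case $c$ is not a query, because the queries are handled in increasing order of their $y$-values. So $c$ is a candidate, and it scores more than $b$ by (2). Neither $a$ nor $c$ has been popped. Hence some best candidate for $q_j$ remains unpopped until $q_j$ is answered. By then all candidates have been pushed, so it is on the stack.

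*The top is the best on the stack.* An entry is pushed, or a query answered, only after the while loop has stopped. When $q_j$ is answered, the stack $b_1,\dots,b_m$ therefore satisfies

$$r(b_1,b_2)>r(b_2,b_3)>\dots>r(b_{m-1},b_m)>r(b_m,q_j)=y_j ,$$

a condition that is empty if $m=1$. By (2), the scores for $q_j$ increase from $b_1$ to $b_m$. □

The theorem of [6, 11] follows.

**Theorem 6:** *For every $k\in\{1,\dots,n\}$, the two-dimensional HSSP can be solved deterministically in $\mathcal{O}(n(k+\log n))$ time.*

**Proof:**
After sorting, compute $V_1,\dots,V_k$ from (1) by $k-1$ calls of Algorithm 1, and store the answers. This takes $\mathcal{O}(nk)$ time. Start at an index maximizing $V_k$ and follow the stored answers backwards. This yields a sequence $s$ that maximizes $A$ over $\{1,\dots,n\}^k$. Return any $k$-element subset of $N$ containing $N_s$. It is optimal by Corollary 4. □

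Two known refinements need no further ideas.

**Observation 7:**
Running $n$ stages and backtracking from each solves the HSSP for all $k$ in $\mathcal{O}(n^2)$ total time, as in [11, Observation 19].

For a single $k$, one may restrict $s_\ell$ to $\{\ell,\dots,\ell+n-k\}$. Every increasing sequence of length $k$ obeys this restriction, so the proof of Corollary 4 still applies. The proof of Theorem 5 uses only that the candidates and the queries are each sorted, and a stage now has $n-k+1$ of each. This gives the sharper known bound $\mathcal{O}((n-k)k+n\log n)$; see [5, Section 1.1].

## 5 Integrality of the Linear Programming Relaxation

Kuhn et al. [11, Section 4] also model the HSSP as an integer program with binary variables $\xi_{ij}$, $1\leqslant j\leqslant i\leqslant n$. The variable $\xi_{\ell\ell}$ selects $z^\ell$, and $\xi_{ij}$ may equal one only if one of $z^j,\dots,z^i$ is selected. The relaxation has the feasible set $P_k$ given by

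$$\sum_{\ell=1}^n\xi_{\ell\ell}=k,\qquad \xi_{ij}\leqslant\sum_{\ell=j}^{i}\xi_{\ell\ell},\qquad 0\leqslant\xi_{ij}\leqslant1\qquad(1\leqslant j\leqslant i\leqslant n).$$

They prove its integrality through total unimodularity [11, Corollary 9]. It also follows by rounding all variables with one common shift. This device is Madow's systematic sampling [14]. For dependent rounding as a way of proving integrality, see Bertsimas, Teo and Vohra [4].

**Theorem 8 (Integrality):** *For $k\in\{1,\dots,n\}$, the polytope $P_k$ is the convex hull of its binary points.*

**Proof:**
Let $\xi\in P_k$ and $T_i:=\sum_{\ell=1}^{i}\xi_{\ell\ell}$, so that $T_0=0$ and $T_n=k$. For $\theta\in[0,1)$, put

$$\xi^\theta_{ij}:=\lfloor\theta+T_{j-1}+\xi_{ij}\rfloor-\lfloor\theta+T_{j-1}\rfloor\in\{0,1\}.$$

The diagonal entries telescope:

$$\sum_{\ell=j}^{i}\xi^\theta_{\ell\ell}=\lfloor\theta+T_i\rfloor-\lfloor\theta+T_{j-1}\rfloor .$$

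This sum equals $k$ for $j=1$ and $i=n$. It is always at least $\xi^\theta_{ij}$, because $T_i\geqslant T_{j-1}+\xi_{ij}$. Thus $\xi^\theta\in P_k$. Since $\int_0^1\lfloor\theta+t\rfloor\,d\theta=t$ for every real $t$, we have $\xi=\int_0^1\xi^\theta\,d\theta$. This is a convex combination of finitely many binary points of $P_k$. □

The surplus variables used in [11] are integer linear combinations of the $\xi_{ij}$, so the polytope that includes them is integral as well.

## 6 Conclusion

The $\mathcal{O}(n(k+\log n))$ bound for the two-dimensional HSSP follows from two facts. An unsorted sequence cannot overstate its hypervolume, and a candidate can be discarded once each remaining query is served at least as well by one of its neighbors. The first fact lets all candidates be read before any query, and the second then gives the whole algorithm for a stage.

Theorem 3 depends on the plane, where sorting nondominated points by one coordinate also sorts them by the other. No polynomial bound can hold in three dimensions unless $\mathrm{P}=\mathrm{NP}$, since the HSSP is NP-hard there [5]. We do not know whether the order-free formulation also leads to a comparably short proof of the $\mathcal{O}(n\log n)$ bound that follows from [7].
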